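# Arc: explicit Hessian preconditioning with nearly dimension-free warm-start mixing for a class of generalised linear targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hug kernel of Ludkin and Sherlock can use a local Hessian without solving implicit equations. We ask how efficient an explicit sampler of this kind can be in high dimension. We introduce *Arc*, which moves along a random polynomial curve whose coefficients all come from linear solves with one Hessian.

Our targets have a log-density that is a sum of $m$ analytic functions of linear predictors. We assume that each predictor's local standard deviation is at most $K$ times the scale on which its curvature changes, and that a Poincaré inequality holds in the local metric with constant $\kappa$. From a warm start, Arc then reaches total-variation error $\varepsilon$ after $\kappa K^2$ times a polylogarithmic number of linear solves. No power of the dimension, Euclidean condition number or incoherence parameter appears.

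For logistic and Poisson regression with a Gaussian prior, $\kappa=1$ and $K$ is controlled by the prior standard deviations of the predictors. For several self-concordant models, $\kappa=1$ and $K=4$ for every design matrix. The proof shows that reversibility and volume preservation force typical paths to be much smoother than worst-case estimates suggest.

## 1 Introduction

The efficiency of a Markov chain Monte Carlo algorithm usually deteriorates both with the dimension $d$ of the target and with the eccentricity of its contours. Position-specific preconditioning addresses eccentricity by shaping each move with a local Hessian, as Newton's method does in optimisation. The Riemannian Hamiltonian Monte Carlo algorithm of Girolami and Calderhead (2011) does this with an implicit integrator, and the explicit variant of Lan et al. (2015) requires Jacobian determinants. Ludkin and Sherlock (2019) showed that their Hug kernel can use the Hessian explicitly, through a reflection at a fixed position. They cautioned that the benefit might not justify the cost as $d$ grows. Andrieu and Sanz-Serna (2025) later identified the differential equation behind Hug without preconditioning.

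The mixing bounds known to us for locally preconditioned samplers are polynomial in $d$. For potentials that are smooth and strongly convex relative to a suitable self-concordant metric, the bound for the Dikin walk is of order $d$ (Kook and Vempala, 2024), and that for preconditioned Langevin proposals is no smaller (Srinivasan et al., 2024). Lee and Vempala (2018) obtained polynomial bounds for Riemannian Hamiltonian Monte Carlo with the logarithmic barrier. For recent work on uniform sampling of polytopes, about which we make no claim, see Gu et al. (2026).

Better dependence on $d$ is known when the Euclidean condition number is bounded. High-accuracy samplers attain $d^{1/4}$ (Zhang et al., 2026) and $d^{1/5}$ (Chen et al., 2026). Subpolynomially many gradient queries suffice if computation between queries is not counted (OpenAI, 2026; see also Guo et al., 2026). The closest result to ours is that of Lee, Song and Vempala (2018). They approximated Hamiltonian paths by low-degree polynomials and obtained a polylogarithmic number of gradient evaluations for generalised linear targets. Their bound needs no warm start, but it requires both good conditioning and an incoherent design.

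We show that, from a warm start and under Conditions 1–3 below, an explicit Hessian-preconditioned kernel needs neither of these two assumptions. It mixes in $\widetilde O(\kappa K^2)$ linear solves (Theorem 2). When $\kappa$ and $K$ are bounded, an effective sample therefore costs about as much as one weighted least-squares fit, up to logarithmic factors (Corollary 1). The main new step is a bound on the high derivatives of a stationary path (Theorem 1).

Unlike Hug, our kernel has no accept–reject step and does not preserve the target exactly. Its bias is included in $\varepsilon$, on which the cost depends polylogarithmically. The results are theoretical: we work in exact real arithmetic and have not optimised the powers of the logarithm. All proofs are in the appendices.

### 1.1 Notation

Let $a_1,\dots,a_m$ span $\mathbb R^d$, let $I_1,\dots,I_m$ be open intervals, and set $\mathcal X=\{x:a_j^\top x\in I_j\text{ for all }j\}$. The target is a probability density $\pi=e^{\ell}$ on $\mathcal X$, and the preconditioner is a matrix field $G$, where

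$$
\ell(x)=\text{constant}-\sum_{j=1}^m u_j(a_j^\top x),\qquad G(x)=\sum_{j=1}^m c_j(a_j^\top x)\,a_ja_j^\top,\qquad c_j>0 .
$$

Write $g=\nabla\ell$ and $\Sigma=G^{-1}$. In the main case $c_j=u_j''$, so that $G$ is the negative Hessian of $\ell$. The local norm and its dual are $|h|_x=\|G(x)^{1/2}h\|_2$ and $|b|_x^*=\|\Sigma(x)^{1/2}b\|_2$, for real or complex vectors.

A law $\nu$ is *$M$-warm* if $\|\mathrm d\nu/\mathrm d\pi\|_{L^2(\pi)}\le M$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\widetilde O$ hides a universal power of the logarithm of the parameters involved.

## 2 The Arc kernel

### 2.1 Dynamics and algorithm

Given $x$, draw two independent velocities $v,w\sim\mathsf N(0,\Sigma(x))$. Let $\widetilde\pi$ be the law of $(x,v,w)$ when $x\sim\pi$. In terms of $p=G(x)v$, its density is proportional to $e^{-\mathcal H}$, where

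$$
\mathcal H(x,p,w)=-\ell(x)+\tfrac12p^\top\Sigma(x)p+\tfrac12w^\top G(x)w .
$$

The two Gaussian determinants have cancelled. This device comes from lattice field theory (Duane and Pendleton, 1988).

Hamilton's equations in $(x,p)$, with $w$ held fixed, preserve volume and $\mathcal H$. They say that $\dot x=v$ and $\mathcal E[x(\cdot)]=0$. Here, for a curve $X$ and $s_j(t)=a_j^\top X(t)$,

$$
\mathcal E[X]=\sum_{j=1}^m\Big[c_j(s_j)\ddot s_j+\tfrac12c_j'(s_j)\big\{\dot s_j^2+(a_j^\top w)^2\big\}+u_j'(s_j)\Big]a_j . \tag{1}
$$

Arc follows the degree-$n$ Taylor polynomial $X_n(t)=x+\sum_{k=1}^nx_kt^k$ of the solution $x(t)$. Adding $x_{k+2}t^{k+2}$ to a curve changes the coefficient of $t^k$ in (1) by $(k+1)(k+2)G(x)x_{k+2}$, and leaves lower coefficients unchanged. The $x_k$ can therefore be found one at a time. One iteration is as follows.

> **Require:** time $T$; degree $n$; smoothing scale $\sigma$; current value $x$.
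>
> Draw $v,w\sim\mathsf N(0,\Sigma(x))$ independently, and set $X_1(t)=x+tv$.
>
> **For** $k=0,\dots,n-2$:
> - Let $b_k$ be the coefficient of $t^k$ in $\mathcal E[X_{k+1}]$.
> - Solve: $x_{k+2}=-\Sigma(x)b_k/\{(k+1)(k+2)\}$.
> - Set $X_{k+2}(t)=X_{k+1}(t)+x_{k+2}t^{k+2}$.
>
> Move: $x\leftarrow X_n(T)$.
>
> Smooth: draw $\zeta\sim\mathsf N(0,\Sigma(x))$ and set $x\leftarrow x+\sigma\zeta$.

If a point outside $\mathcal X$ is produced, the chain enters an absorbing failure state, at which test functions are set to zero. Our error bounds include this event.

Each Gaussian draw takes one solve, since $\Sigma\sum_jc_j^{1/2}\xi_ja_j\sim\mathsf N(0,\Sigma)$ for independent standard normal $\xi_j$. An iteration thus uses $n+2$ solves with two matrices, $O(n)$ products with the design matrix or its transpose, and scalar power-series arithmetic. It needs no determinant, trace or nonlinear solve.

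### 2.2 Error analysis for Arc

We use two conditions. The first defines the scale on which each curvature changes, and the second compares this scale with the size of a typical velocity.

**Condition 1** (Local analyticity). For each $j$ there is a $1$-Lipschitz function $r_j:I_j\to(0,\infty)$ with the following property. For every $s\in I_j$, the interval $(s-r_j(s),s+r_j(s))$ lies in $I_j$, and $u_j$ and $c_j$ extend holomorphically from it to the disc $|z-s|<r_j(s)$. On this disc,
$$|c_j(z)|\le2c_j(s),\qquad|u_j''(z)|\le2c_j(s).$$

**Condition 2** (Local spread of the predictors). There is $K\ge1$ such that $a_j^\top\Sigma(x)a_j\le K^2r_j(a_j^\top x)^2$ for all $j$ and all $x\in\mathcal X$.

We may, and in the proofs do, assume that $c_jr_j^2\le1$. To arrange this, replace $r_j$ by $\min(r_j,c_j^{-1/2})$. Cauchy's estimate $|c_j'|\le2c_j/r_j$ shows that the new function is still $1$-Lipschitz. Condition 2 survives because $a_j^\top\Sigma a_j\le1/c_j$ always holds.

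Define a second local norm, and a measure of how quickly the path varies, by

$$
\|h\|_x=\max_j\frac{|a_j^\top h|}{r_j(a_j^\top x)},\qquad
\rho(x,v,w)=\max\Big\{1,\ \|w\|_x,\ \max_{1\le k\le n}\big(16k^4\|x_k\|_x\big)^{1/k}\Big\}.
$$

The following theorem is proved in Appendix B.

**Theorem 1.** *There are universal constants $C_0$, $C_1\ge100$ and $\gamma\in(0,1)$ with the following property. Assume Conditions 1 and 2, let $n\ge C_0\log(2mK)$ be odd, and set*
$$R=C_1Kn^5,\qquad T=\gamma/R .$$

*(a) We have $\widetilde\pi(\rho>R)\le e^{-n^2}$.*

*(b) If $\rho(x,v,w)\le R$, the solution $x(t)$ exists on $[0,T]$ and satisfies $\|x(T)-x\|_x\le1/6$ and $|X_n(T)-x(T)|_x\le e^{-n}$.*

*(c) If also $|\xi|_x\le T$, the solution $y(t)$ started from $(x+\xi,\ v-\xi/T,\ w)$ exists on $[0,T]$ and satisfies $|y(T)-x(T)|_x\le|\xi|_x/4$.*

The difficulty lies in (a). Each solve in the recursion acts on the predictors as a projection. This is harmless in the norm $|\cdot|_x$, but can enlarge $\|\cdot\|_x$ by a factor of order $d^{1/2}$. An incoherence assumption is one way to exclude that loss.

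We use stationarity instead. By time reversibility, the odd coefficients have mean zero given $x$, so Gaussian concentration bounds them in terms of their derivatives in $(v,w)$. Invariance of $\widetilde\pi$ then gives an interpolation inequality of Landau–Kolmogorov type, which bounds each even coefficient by its two odd neighbours. Differentiating in the velocities saves one power of $\rho$, and this saving closes the estimate.

### 2.3 Convergence

Our only global assumption is the following.

**Condition 3** (Poincaré inequality in the local metric). There is $\kappa\ge1$ such that $\mathsf{Var}_\pi[f]\le\kappa\,\mathbb E_\pi[\nabla f^\top\Sigma\nabla f]$ for all bounded, locally Lipschitz $f$.

When $c_j=u_j''$ for all $j$, Condition 3 holds with $\kappa=1$; this is the inequality of Brascamp and Lieb (1976). In general $\pi$ need not be log-concave. Our main result is proved in Appendix C.

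**Theorem 2.** *There are universal constants $C_2$ and $C_3$ with the following property. Assume Conditions 1–3, and let $\varepsilon\in(0,1)$ and $L\in\mathbb N$. Take an odd $n\ge C_2\log(2mK\kappa ML/\varepsilon)$, take $T$ as in Theorem 1, and set*
$$\sigma=e^{-n/2},\qquad N=\lceil C_3\,\kappa K^2n^{12}\rceil .$$
*Let $x^{(i)}$ be the Arc chain started from an $M$-warm law. Then the law of $x^{(N)}$ is within $\varepsilon$ of $\pi$ in total variation. Moreover, for every measurable $f:\mathcal X\to[0,1]$,*
$$
\mathbb E\Big[\Big\{\frac1L\sum_{i=1}^Lf(x^{(N+i)})-\mathbb E_\pi f\Big\}^2\Big]\le\frac NL+\varepsilon .
$$

Thus both the burn-in and each further effective sample take $\widetilde O(\kappa K^2)$ linear solves.

Two consequences are proved in Appendix D. In the first, $\mathsf{nnz}$ is the total number of non-zero entries of the $a_j$, and $\omega>2$ is any admissible exponent for matrix multiplication.

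**Corollary 1.** *Assume Conditions 1–3, and suppose that the first $n$ Taylor coefficients of each $u_j$ and $c_j$ can be computed in time polynomial in $n$. With approximate solves, the conclusions of Theorem 2 hold at a cost of $\widetilde O(m+\mathsf{nnz}+d^\omega)$ arithmetic operations per iteration.*

**Corollary 2.** *Assume Conditions 1 and 2 with $c_j=u_j''$, and suppose that the mode $x^*\in\mathcal X$ is given. Then, without a warm start, a draw within $\varepsilon$ of $\pi$ in total variation can be obtained with $\widetilde O(K^2d^{1/2})$ linear solves.*

### 2.4 Parallels with Hug

Arc shares with Hug the idea of applying the preconditioner only at a position that is held fixed. This is what makes both explicit. The difference is that the path followed by Arc accounts for the change in the velocity distribution from one position to the next.

Hug with local Hessian information alternates straight moves with reflections in the inner product $G$, and draws its velocity from $\mathsf N(0,\Sigma(x))$. Ludkin and Sherlock (2019, Proposition 1) show that it conserves $\ell$ very accurately. Its acceptance ratio $r_{hug}$ also contains the velocity density, and this contributes an error that more bounces do not remove.

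**Proposition 1.** *Let $\ell$ be smooth near $x$, with $G=-\nabla^2\ell$ positive definite and $g(x)\ne0$. For each initial velocity $v$, and uniformly in the number of bounces, Hug with local Hessian information and integration time $T\to0$ satisfies*
$$\log r_{hug}=T\,\bar J(v)+O(T^2),\qquad\mathsf{Var}_{v\sim\mathsf N(0,\Sigma(x))}[\bar J]\ge\tfrac32\|S^\perp\|_F^2 .$$
*Here $S^\perp$ is $\nabla^3\ell(x)$, written in coordinates where $G(x)=I$ and restricted to the hyperplane orthogonal to the gradient.*

The proof is in Appendix D. For a product of $d$ Gamma densities of shape 2, the variance is at least $6(d-3)$. This suggests that $T$ must be of order $d^{-1/2}$, although we do not prove a lower bound on the mixing time of Hug. On the same target, Theorem 1 allows Arc an inverse-polylogarithmic $T$.

## 3 Statistical models

In each example $c_j=u_j''$, so $\kappa=1$.

### 3.1 Logistic and Poisson regression

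Take a prior $\mathsf N(0,\Sigma_0)$, covariates $a_j$ and responses $y_j$. The prior contributes $d$ terms with $u(s)=s^2/2$, for which $c=r=1$.

For Poisson regression with the log link, $u_j(s)=e^s-y_js$. Condition 1 holds with $r_j=1/2$, because $e^{1/2}<2$.

For logistic regression, $u_j(s)=\log(1+e^s)-y_js$ and $c_j(s)=\{2\cosh(s/2)\}^{-2}$. For $|z|\le1/2$,
$$
\Big|\frac{\cosh\{(s+z)/2\}}{\cosh(s/2)}-1\Big|\le e^{1/4}-1<1-2^{-1/2},
$$
so $r_j=1/2$ works again.

Since $\Sigma(x)\preceq\Sigma_0$, Condition 2 holds in both models with
$$K=\max\big\{1,\ 2\max_j(a_j^\top\Sigma_0a_j)^{1/2}\big\}.$$

If the linear predictors have bounded prior variance, the number of solves from a warm start is therefore polylogarithmic, whatever the design and the responses. The restriction matters: a prior variance of order $d$ gives only $K^2=O(d)$. A Rasch model with logistic link and independent $\mathsf N(0,1/\tau)$ priors has $K^2=\max(1,8/\tau)$, for any numbers of people and questions.

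### 3.2 Self-concordant models

Let $u_j(s)=\beta_js-y_j\log s$ on $(0,\infty)$, with $y_j\ge1$, and suppose that the density is integrable. Then $c_j=y_j/s^2$, and Condition 1 holds with $r_j=s/4$. Also $a_j^\top\Sigma a_j\le1/c_j\le16r_j^2$. Hence $K=4$ *for every design matrix*.

Allowing shifts of the predictors, this covers:

- exponential regression with the canonical link and a flat prior;
- Poisson models with the identity link and non-negative design, as in emission tomography, under Gamma priors of shape at least 2;
- the weights of a mixture with known components, under a Dirichlet prior with parameters at least 2.

The Hessians of these targets are unbounded, so no fixed preconditioner gives them a finite condition number.

### 3.3 Light tails

Let $u_j(s)=s^2/2+s^4/4$, so that $c_j=1+3s^2$. Since $1+3(|s|+1/4)^2\le2(1+3s^2)$, we may take $r_j=1/4$. As $c_j\ge1$, we again have $K=4$ for arbitrary spanning vectors $a_j$.

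## A Elementary results

### A.1 Local estimates

Fix $x\in\mathcal X$ and drop it from the norms. When written without an argument, $c_j$ and $r_j$ are evaluated at $a_j^\top x$. Operator norms are taken from $|\cdot|$ to $|\cdot|^*$.

Condition 2, the inequality $c_jr_j^2\le1$ and Cauchy–Schwarz give, for complex $h$ and $\beta_j$,

$$K^{-1}\|h\|\le|h|\le m^{1/2}\|h\|, \tag{2}$$

$$\Big\|\sum_j\beta_jc_ja_ja_j^\top\Big\|_{op}\le\max_j|\beta_j|,\qquad\Big|\sum_j\beta_jc_jr_ja_j\Big|^*\le m^{1/2}\max_j|\beta_j| . \tag{3}$$

Let $s=a_j^\top x$ and $|z-s|\le r_j/6$. Condition 1, the Schwarz lemma and Cauchy's estimates give

$$|c_j(z)-c_j|\le\frac{3c_j|z-s|}{r_j},\qquad|c_j^{(i)}(z)|\le\frac{Cc_j}{r_j^i}\ \ (i=1,2),\qquad|u_j'(z)-u_j'(s)|\le c_jr_j . \tag{4}$$

Hence

$$\|G(x+h)-G(x)\|_{op}\le3\|h\|\le\tfrac12\qquad\text{whenever }\|h\|\le\tfrac16 . \tag{5}$$

For such $h$, the matrix $G(x+h)$ has an inverse of norm at most 2. If $h$ is also real, then $x+h\in\mathcal X$.

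**Lemma 1.** *Regard (1) as a function of $(X,\dot X,\ddot X,w)$. Consider a complex point with $\|X-x\|\le1/6$ and $\|\dot X\|,\|w\|\le2\lambda$, where $\lambda\ge1$. The derivative there in the direction $(Z,\dot Z,\ddot Z,\bar w)$ is*
$$G(X)\ddot Z+B_0Z+B_1\dot Z+B_2\bar w,$$
*where $\|B_0\|_{op}\le C(\lambda^2+\|\ddot X\|)$ and $\|B_1\|_{op},\|B_2\|_{op}\le C\lambda$.*

*Proof.* The matrices $B_0,B_1,B_2$ are linear combinations of the $a_ja_j^\top$, with respective coefficients
$$c_j'(s_j)\ddot s_j+\tfrac12c_j''(s_j)\{\dot s_j^2+(a_j^\top w)^2\}+u_j''(s_j),\qquad c_j'(s_j)\dot s_j,\qquad c_j'(s_j)a_j^\top w .$$
Apply (3), (4) and Condition 1. ∎

**Lemma 2.** *If $b$ and $h$ are real and $|h|\le1/(6K)$, then*
$$\|\mathsf N(b,\Sigma(x))-\mathsf N(0,\Sigma(x+h))\|_{TV}\le C(|b|+K|h|).$$

*Proof.* Put $e_j=c_j^{1/2}\Sigma(x)^{1/2}a_j$. Then $\sum_je_je_j^\top=I$ and $\|e_j\|_2^2\le K^2c_jr_j^2$. By (4),
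$$E:=\Sigma(x)^{1/2}G(x+h)\Sigma(x)^{1/2}-I=\sum_j\beta_je_je_j^\top,\qquad|\beta_j|\le3|a_j^\top h|/r_j .$$
Using $2\beta_i\beta_j\le\beta_i^2+\beta_j^2$,
$$\|E\|_F^2=\sum_{i,j}\beta_i\beta_j(e_i^\top e_j)^2\le\sum_j\beta_j^2\|e_j\|_2^2\le9K^2|h|^2 .$$
The eigenvalues of $E$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence between the two laws is therefore at most $C(|b|^2+\|E\|_F^2)$. Pinsker's inequality completes the proof. ∎

### A.2 Cut-off functions and invariance

Let $\psi_j$ be a primitive of $1/r_j$. It maps $I_j$ onto $\mathbb R$, because $r_j$ is at most the distance to a finite endpoint and grows at most linearly. Hence
$$\Xi(x)=\Big\{1+\sum_j\psi_j(a_j^\top x)^2\Big\}^{1/2}$$
has compact sublevel sets in $\mathcal X$. By Condition 2, $|\nabla\Xi|_x^*\le Km^{1/2}$. Composing $\Xi$ with slowly varying functions gives compactly supported $C^1$ functions $\chi:\mathcal X\to[0,1]$ that tend to 1 pointwise, with $\sup_x|\nabla\chi|_x^*\to0$.

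Where the flow exists up to time $t$, it is injective and preserves $\widetilde\pi$. So the expected Riemannian length of a path, up to the earlier of time $t$ and explosion, is at most $td^{1/2}$. A path of finite length keeps $\Xi$ bounded, and conservation of $\mathcal H$ then bounds its velocity. Thus the flow exists for all time $\widetilde\pi$-almost surely, and it preserves $\widetilde\pi$.

Let $\mathcal L$ denote differentiation along the flow. The vector field is divergence-free with respect to $\widetilde\pi$, so integration by parts gives

$$\mathbb E_{\widetilde\pi}[\mathcal Lf]=0 . \tag{6}$$

This holds whenever $f$ is locally Lipschitz and compactly supported in $x$, with $f$ and $\nabla f$ of polynomial growth in $(v,w)$.

## B Proof of Theorem 1

Write $X=X_n$. Each $x_k$ is smooth in $x$ and polynomial in $(v,w)$. Its definition as a Taylor coefficient, and time reversal, give

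$$\mathcal Lx_k=(k+1)x_{k+1},\qquad x_k(x,-v,w)=(-1)^kx_k(x,v,w). \tag{7}$$

If $\lambda\ge\rho$, then $\|x_k\|\le\lambda^k/(16k^4)$ for $k\le n$. Summing gives, for complex $|t|\le1/\lambda$,

$$\|X(t)-x\|\le\tfrac1{12},\qquad\|\dot X(t)\|\le\lambda,\qquad\|\ddot X(t)\|\le\lambda^2 . \tag{8}$$

### B.1 Differentiating the coefficients

**Lemma 3.** *For $1\le k\le n$, the derivative of $x_k$ with respect to $(v,w)$ in the direction $(\bar v,\bar w)$ has $|\cdot|$-norm at most $C\rho^{k-1}(|\bar v|+|\bar w|)$. The constant does not depend on $k$ or $n$.*

*Proof.* Let $Z(t)$ be the corresponding derivative of the polynomial $X(t)$. Then $Z(0)=0$ and $\dot Z(0)=\bar v$. By construction, $\mathcal E[X]$ vanishes to order $n-1$ at $t=0$ for every $(v,w)$. Differentiating in $(v,w)$,
$$G(X)\ddot Z+B_0Z+B_1\dot Z+B_2\bar w=O(t^{n-1}).$$

Let $\widehat Z$ solve this linear equation with zero right-hand side and the same initial values. By (5) and (8), $\widehat Z$ is holomorphic on $|t|\le1/\rho$. Its Taylor polynomial of degree $n$ is $Z$.

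By Lemma 1, along each ray of this disc the quantity $e=\rho|\widehat Z|+|\mathrm d\widehat Z/\mathrm dt|$ grows at a rate of at most $C\rho(e+|\bar w|)$. Grönwall's inequality gives $|\widehat Z|\le C(|\bar v|+|\bar w|)/\rho$ on the disc. Cauchy's estimate on the circle $|t|=1/\rho$ now bounds the $k$th coefficient. ∎

### B.2 Proof of part (a)

All $L^p$ norms are taken under $\widetilde\pi$. Put $q=n^2$. Given $x$, the variable $\mathcal L\chi=v^\top\nabla\chi$ is centred Gaussian with standard deviation $|\nabla\chi|_x^*$. We may therefore restrict to cut-off functions with $\|\mathcal L\chi\|_{L^q}\le1$.

Set $\varrho=\|\chi\rho\|_{L^q}$, which is finite because $\chi$ has compact support. We show that $\varrho\le CKn^5$. We may suppose that $\varrho\ge Kq$.

Fix $j$, and for $1\le k\le n$ define
$$y_k=\frac{a_j^\top x_k}{r_j(a_j^\top x)},\qquad Y_k=\|\chi^ky_k\|_{L^{q/k}} .$$
In the next two steps $p=q/k$, so $p\ge n\ge3$.

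*Odd $k$.* The Gaussian inequality of Pisier (1986) states that, for $p\ge2$ and a smooth function $f$ of a standard Gaussian vector,
$$\|f-\mathbb Ef\|_{L^p}\le Cp^{1/2}\big\|\,\|\nabla f\|_2\big\|_{L^p}.$$
Condition on $x$. By (7), $y_k$ has mean zero. By Lemma 3 and (2), its gradient in the standardised velocities has length at most $CK\rho^{k-1}$. Apply Pisier's inequality, multiply by $\chi^k\le\chi^{k-1}$, and integrate the $p$th power over $x$. Since $p(k-1)\le q$, we obtain

$$Y_k\le CK(q/k)^{1/2}\varrho^{k-1}. \tag{9}$$

*Even $k$.* Here $k+1\le n$, because $n$ is odd. By (7), almost everywhere,
$$\mathcal Ly_i=(i+1)y_{i+1}-r_j'\,y_1y_i,\qquad|r_j'|\le1 .$$
For $f=\chi^qy_{k-1}|y_k|^{p-2}y_k$ this gives
$$
\begin{aligned}
\mathcal Lf={}&k\chi^q|y_k|^p+(p-1)(k+1)\chi^qy_{k-1}y_{k+1}|y_k|^{p-2}\\
&+\big(q\mathcal L\chi-p\,r_j'\chi y_1\big)\chi^{q-1}y_{k-1}|y_k|^{p-2}y_k .
\end{aligned}
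$$
Apply (6) and Hölder's inequality. The exponents and the powers of $\chi$ match, because
$$(k-1)+(k+1)+k(p-2)=q=1+(k-1)+k(p-1).$$
The result is
$$kY_k^p\le p(k+1)Y_{k-1}Y_{k+1}Y_k^{p-2}+(q+pY_1)Y_{k-1}Y_k^{p-1}.$$
Since $Y_1\le CKq^{1/2}$ by (9), it follows that
$$Y_k\le(2pY_{k-1}Y_{k+1})^{1/2}+CKpq^{1/2}Y_{k-1}.$$
Inserting (9) for $k\pm1$ gives $Y_k\le CKp\,\varrho^{k-1}(1+Kq/\varrho)$.

We have therefore shown, for every $j$ and every $k\le n$, that

$$Y_k\le CK(q/k)\varrho^{k-1}. \tag{10}$$

*Closing the estimate.* Given $x$, each $a_j^\top w/r_j$ is centred Gaussian with variance at most $K^2$. Bound the maxima in the definition of $\rho$ by sums, and use (10) together with $k^3q\le n^5$. For a universal $C'$,
$$
\varrho^q\le1+m(CKn)^q+m\,\varrho^q\sum_{k=1}^n\Big(\frac{C'Kn^5}{\varrho}\Big)^{q/k}.
$$
If $\varrho\ge eC'Kn^5$, the last term is at most $mne^{-n}\varrho^q\le\varrho^q/2$, and then $\varrho\le CKn$. So in every case $\varrho\le CKn^5$.

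Letting $\chi\to1$, Fatou's lemma gives $\|\rho\|_{L^q}\le CKn^5$. For $C_1$ large enough, Markov's inequality gives $\widetilde\pi(\rho>R)\le e^{-q}$. ∎

### B.3 Proof of parts (b) and (c)

Write the differential equation as $\ddot x=F(x,\dot x)$, with $w$ fixed. The constant $\gamma\le e^{-3}$ is chosen small below, and $C_0$ is then chosen large.

*The defect of the polynomial.* We have $\mathcal E[X](0)=0$. Subtract this value from $\mathcal E[X](t)$, and use (3), (4) and (8) with $\lambda=R$. This gives $|\mathcal E[X](t)|^*\le Cm^{1/2}R^2$ on the disc $|t|\le1/R$.

The function $\mathcal E[X]$ vanishes to order $n-1$ at zero, and it equals $G(X)\{\ddot X-F(X,\dot X)\}$. By the Schwarz lemma and (5), for $0\le t\le T$,

$$|\ddot X-F(X,\dot X)|\le Cm^{1/2}R^2\gamma^{n-1}\le e^{-n}. \tag{11}$$

In particular, $\|F(X,\dot X)\|\le R^2+Ke^{-n}\le2R^2$.

*A Lipschitz bound.* Give position–velocity pairs the norm $R|h_1|+|h_2|$. Let $\mathcal U_t$ be the real ball of radius $R/(12K)\ge8$ about $(X(t),\dot X(t))$. By (2) and (8), its points $(x',v')$ satisfy $\|x'-x\|\le1/6$ and $\|v'\|\le2R$. Lemma 1 and implicit differentiation show that, on $\mathcal U_t$,
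$$|DF[h_1,h_2]|\le C(R^2+\|F\|)|h_1|+CR|h_2| .$$
Parametrise a radius of $\mathcal U_t$ by $[0,1]$. By (2), $\|F\|$ grows along it at a rate of at most $C(R^2+\|F\|)$. Hence $\|F\|\le CR^2$ throughout $\mathcal U_t$. Consequently $F$ is $CR$-Lipschitz on $\mathcal U_t$, from the pair norm to $|\cdot|$.

*Comparison of paths.* Choose $\gamma$ so small that the Grönwall factor $e^{CRT}=e^{C\gamma}$ is at most 2. Until the exact solution leaves $\mathcal U_t$, (11) shows that its distance from the centre is at most $2Te^{-n}\le e^{-n}$. It therefore never leaves, and (b) follows.

The solution in (c) starts at distance $R|\xi|+|\xi|/T\le2|\xi|/T$ from $(x,v)$. By the same argument it stays within $4|\xi|/T\le4$ of $(x(t),\dot x(t))$, and so remains in $\mathcal U_t$. The initial displacement and the velocity shift cancel at time $T$, leaving
$$|y(T)-x(T)|=\Big|\int_0^T(T-t)\{F(y,\dot y)-F(x,\dot x)\}\,\mathrm dt\Big|\le CRT|\xi| .$$
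This is at most $|\xi|/4$ when $\gamma$ is small. ∎

## C Proof of Theorem 2

Define an ideal kernel $P$ by making two changes to Arc:

1. Replace $X_n(T)$ by the exact position $x(T)$, staying put if it does not exist.
2. Treat the smoothing move as a Metropolis–Hastings proposal for $\pi$.

Both stages of $P$ preserve $\pi$. Put $\eta=e^{-n/4}$. We take $C_2$ large enough that the fixed powers of $m,K,\kappa,M,L,n$ and $1/\varepsilon$ below are absorbed by the exponentials in $n$.

### C.1 Arc is close to the ideal kernel

Call an ideal iteration *bad* if $\rho>R$ in its first stage, if $\|\sigma\zeta\|>1/6$ in its second stage, or if the smoothing proposal is rejected. Let $\widehat P$ be the Arc kernel.

**Lemma 4.** *Started from $\pi$, an ideal iteration is bad with probability at most $\eta$. Moreover,*
$$\int\|P(x,\cdot)-\widehat P(x,\cdot)\|_{TV}\,\pi(\mathrm dx)\le\eta .$$

*Proof.* Consider the smoothing stage from $x\sim\pi$, and adjoin $w$ so that $(x,\zeta,w)\sim\widetilde\pi$. Suppose that $\rho(x,\zeta,w)\le R$. Then $\|\sigma\zeta\|\le\sigma R\le1/6$ and $|\zeta|\le m^{1/2}R$. The identity $\mathcal E[X](0)=0$, with (3) and (4), gives $|g(x)|^*\le Cm^{1/2}R^2$.

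For $y=x+\sigma\zeta$, the log acceptance ratio is
$$\ell(y)-\ell(x)+\tfrac12\log\frac{\det G(y)}{\det G(x)}-\tfrac12\zeta^\top\{G(y)-G(x)\}\zeta .$$
By Condition 1, (5) and $d\le m$, its absolute value is at most $C\sigma mR^3$. Applying Theorem 1(a) to each stage, an iteration is bad with probability at most $2e^{-n^2}+C\sigma mR^3\le\eta/2$.

If $\rho\le R$ in the first stage, Theorem 1(b) and Lemma 2 allow the smoothing proposals from $X_n(T)$ and $x(T)$ to be coupled. They differ with probability at most $C(\sigma^{-1}+K)e^{-n}\le\eta/4$. This proves the second claim. ∎

### C.2 Coupling nearby chains

Let $\mathcal G$ be the set of starting points from which, with probability at least $9/10$, none of the first $n$ ideal iterations is bad. By Lemma 4 and Markov's inequality, $\pi(\mathcal G^c)\le10n\eta$.

The next coupling uses a velocity shift, in the manner of Bou-Rabee et al. (2020).

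**Lemma 5.** *There is a universal $\gamma'\in(0,1)$ such that, with $\Delta=\gamma'T$,*
$$\|P^n(x,\cdot)-P^n(y,\cdot)\|_{TV}\le\tfrac12\qquad\text{whenever }x,y\in\mathcal G\text{ and }|y-x|_x\le\Delta .$$

*Proof.* Let $\xi$ be the current difference between the chains, measured in the local norm of the first. Couple the velocities so that the second chain uses $(v-\xi/T,w)$ when the first uses $(v,w)$. Couple the smoothing stages so that both use the same $\zeta$. By Lemma 2, these couplings fail with probability at most $C|\xi|/T$. After a failure or a bad event, let the chains run independently.

In the absence of such events, Theorem 1(c) divides the difference by 4. By (5), each of the two changes of base point multiplies its norm by at most $(3/2)^{1/2}$. The difference after $i$ iterations is therefore at most $2^{-i}\Delta$.

In iteration $n$, couple the smoothing proposals themselves maximally instead. By Lemma 2, this fails with probability at most $C(e^{n/2}+K)2^{-n}\Delta\le C\Delta/T$.

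Summing the geometric series, the chains fail to meet with probability at most $2/10+C\Delta/T$. This is at most $1/2$ when $\gamma'$ is small. ∎

### C.3 From coupling to variance decay

Close coupling is commonly combined with isoperimetry (e.g. Andrieu et al., 2024). We work directly with Condition 3, which keeps the dependence on $\kappa$ linear.

**Lemma 6.** *Let $Q=P^n$ and $A=80\kappa/\Delta^2$. For every measurable $f:\mathcal X\to[0,1]$,*
$$\mathsf{Var}_\pi[Qf]\le\frac A{A+1}\big\{\mathsf{Var}_\pi[f]+\pi(\mathcal G^c)\big\}.$$

*Proof.* Put $\Phi=Qf$ and $s=(Q(f^2)-\Phi^2)^{1/2}$. Invariance of $\pi$ gives
$$\mathbb E_\pi s^2=\mathsf{Var}_\pi[f]-\mathsf{Var}_\pi[\Phi]. \tag{12}$$

Let $\operatorname{dist}$ be the Riemannian distance of $G$. By (5), $\operatorname{dist}(x,y)\le\Delta/2$ implies $|y-x|_x\le\Delta$. For such $x,y\in\mathcal G$, Lemma 5 shows that $Q(x,\cdot)$ and $Q(y,\cdot)$ share a component of mass at least $1/2$. By Cauchy–Schwarz, the mean of $f$ under this component, once normalised, is within $\sqrt2s(x)$ of $\Phi(x)$ and within $\sqrt2s(y)$ of $\Phi(y)$. Writing $\Phi^\pm=\Phi\pm\sqrt2s$, we obtain

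$$\Phi^-(y)\le\Phi^+(x). \tag{13}$$

For $t\in[0,1]$ let $D_t=\{y\in\mathcal G:\Phi^-(y)>t\}$, and define
$$\phi_t(x)=\{1-2\operatorname{dist}(x,D_t)/\Delta\}_+,\qquad\widehat\Phi=\int_0^1\phi_t\,\mathrm dt,$$
with $\phi_t=0$ if $D_t$ is empty.

Let $x\in\mathcal G$. Then $\phi_t(x)=1$ when $t<\Phi^-(x)$, and, by (13), $\phi_t(x)=0$ when $t\ge\Phi^+(x)$. Hence $|\widehat\Phi-\Phi|\le\sqrt2s$ on $\mathcal G$.

Each $\phi_t$ is $(2/\Delta)$-Lipschitz, and its gradient vanishes almost everywhere on the set where it equals 0 or 1. By Fubini's theorem, $|\nabla\widehat\Phi|_x^*$ is at most $4\sqrt2s/\Delta$ almost everywhere on $\mathcal G$, and at most $2/\Delta$ almost everywhere on $\mathcal X$. Condition 3 now gives
$$
\mathsf{Var}_\pi[\Phi]\le2\mathsf{Var}_\pi[\widehat\Phi]+2\mathbb E_\pi(\Phi-\widehat\Phi)^2\le A\{\mathbb E_\pi s^2+\pi(\mathcal G^c)\}.
$$
Substitute (12) and rearrange. ∎

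### C.4 Completion of the proof

Iterating Lemma 6 gives
$$\mathsf{Var}_\pi[Q^if]\le e^{-i/(A+1)}+10An\eta .$$
Since $A\le C\kappa K^2n^{10}$, we can choose $C_3$ so that $N\ge n\lceil(A+1)n\rceil$. Applying $P$ cannot increase a variance, so for all $i\ge N$,

$$\mathsf{Var}_\pi[P^if]\le e^{-n}+10An\eta\le\{\varepsilon/(4M)\}^2 . \tag{14}$$

If $\nu$ is $M$-warm, Cauchy–Schwarz yields $\|\nu P^N-\pi\|_{TV}\le\varepsilon/4$.

Every $\nu P^i$ is also $M$-warm. By Lemma 4 and Cauchy–Schwarz, the average of $\|P(x,\cdot)-\widehat P(x,\cdot)\|_{TV}$ under $\nu P^i$ is at most $M\eta^{1/2}$. So Arc and the ideal chain can be coupled to agree for $N+L$ iterations, except with probability $(N+L)M\eta^{1/2}\le\varepsilon/4$. This proves the first assertion.

It also shows that the joint law of $x^{(N+1)},\dots,x^{(N+L)}$ is within $\varepsilon/2$ of that of the stationary ideal chain. For that chain, the autocovariances of $f$ are at most $1/4$ at lags below $N$, and at most $\varepsilon/4$ at all other lags by (14). The variance of its average is thus at most $N/L+\varepsilon/4$. The squared error is bounded by 1, so the second assertion follows. ∎

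## D Remaining proofs

### D.1 Proof of Corollary 1

Cohen (2016) gives a random matrix with $O(d\log(d/\beta))$ rows and $O(\log(d/\beta))$ non-zero entries per column that embeds any fixed $d$-dimensional subspace with constant distortion, except with probability $\beta$. Apply it, with $\beta=e^{-n}$, to the matrix with rows $c_j^{1/2}a_j^\top$. This yields a constant-factor spectral approximation of $G(x)$, and its inverse, in $\widetilde O(m+\mathsf{nnz}+d^\omega)$ operations.

With this preconditioner, $O(n^2)$ Richardson iterations apply a fixed symmetric matrix $\widehat\Sigma$ satisfying
$$(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma,\qquad\delta=e^{-3n^2}.$$
Use $\widehat\Sigma$ in every solve. The Gaussian draws then have covariance $\widehat\Sigma G\widehat\Sigma$, which changes their laws by at most $C\delta d^{1/2}$ in total variation.

Suppose that the velocities agree with those of the exact recursion and that $\rho\le R$. Let $\hat x_i$ be the computed coefficients, and put $\theta_k=\max_{i\le k}\|\hat x_i-x_i\|/R^i$, so that $\theta_1=0$.

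If $\theta_{k+1}\le1/(12n^3)$, Lemma 1 applies with $\lambda=R$ on $|t|\le1/R$, along the whole segment between the exact and computed polynomials of degree $k+1$. Cauchy's estimate then shows that $b_k$ changes by at most $Cm^{1/2}n^3R^{k+2}\theta_{k+1}$ in the dual norm. Hence
$$\theta_{k+2}\le CKm^{1/2}n^3(\theta_{k+1}+\delta)\le\tfrac12e^n(\theta_{k+1}+\delta).$$
By induction $\theta_n\le e^{n^2}\delta$, so the endpoint moves by at most $e^{-n}$ in $|\cdot|_x$.

These extra errors fit within the unused $\eta/4$ in the proof of Lemma 4. That lemma, and hence Theorem 2, remain valid. ∎

### D.2 Proof of Corollary 2

We use a standard annealing argument. Let $U=\ell(x^*)-\ell$ and $\pi_\alpha=e^{-\alpha U}/Z(\alpha)$. For $\alpha\ge1$, this target with metric $\alpha G$ satisfies Conditions 1–3 with the same $K$ and with $\kappa=1$.

The logarithm of a log-concave density on $\mathbb R^d$ has variance at most $d$ under that density (Fradelizi et al., 2016). Thus
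$$(\log Z)''(\alpha)=\mathsf{Var}_{\pi_\alpha}[U]\le d/\alpha^2 .$$
Integrating over $[\alpha,\infty)$ gives $\mathbb E_{\pi_\alpha}U\le d/\alpha$. Also, for $\beta\le\alpha\le\beta(1+d^{-1/2})$,
$$\|\pi_\alpha/\pi_\beta\|_{L^2(\pi_\beta)}^2=\frac{Z(2\alpha-\beta)Z(\beta)}{Z(\alpha)^2}\le e .$$

Take $\alpha_0=(50K)^2d^3$ and $\mathcal B=\{x^*+h:\alpha_0|h|_{x^*}^2\le9d\}$. By (2) and (5), $\alpha_0U$ differs from $\alpha_0|h|_{x^*}^2/2$ by at most 1 on $\mathcal B$. By convexity, $\alpha_0U\ge2d$ outside $\mathcal B$, so $\pi_{\alpha_0}(\mathcal B)\ge1/2$.

It follows that $\mathsf N(x^*,\Sigma(x^*)/\alpha_0)$ conditioned on $\mathcal B$ is $2e^2$-warm for $\pi_{\alpha_0}$. It can be sampled by rejection, with acceptance probability at least $8/9$.

Now decrease $\alpha$ from $\alpha_0$ to 1 in $O(d^{1/2}\log\alpha_0)$ stages, applying Theorem 2 at each. The total-variation errors add, so it suffices to divide $\varepsilon$ among the stages. ∎

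### D.3 Proof of Proposition 1

The quantity $\log r_{hug}$ is the change along the path in
$$\ell+\tfrac12\log\det G-\tfrac12v^\top Gv .$$
Reflections leave this unchanged. Along a straight segment it changes at the rate
$$J(v)=g^\top v+\tfrac12\operatorname{tr}(\Sigma\,DG[v])-\tfrac12v^\top DG[v]v .$$

The reflection matrix is an involution that depends smoothly on position near $x$. With $B$ bounces, two successive reflections therefore compose to $I+O(T/B)$. So, up to $O(T)$ and uniformly in $B$, the velocity alternates between $v$ and its reflection $v^*$ at $x$. Each step spends half of its time with each. This gives the expansion, with $\bar J=\{J(v)+J(v^*)\}/2$.

Use coordinates with $G(x)=I$. Let $S=DG=-\nabla^3\ell$, and let $e$ be the unit gradient. Write $v=v_\perp+\beta e$, so that $v^*=v_\perp-\beta e$. Then
$$2\bar J=\operatorname{tr}S(v_\perp,\cdot,\cdot)-S(v_\perp,v_\perp,v_\perp)-3\beta^2S(v_\perp,e,e).$$
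The component of $2\bar J$ of Hermite degree three in $v_\perp$ has variance $6\|S^\perp\|_F^2$, and it is orthogonal to the remaining terms. This proves the variance bound.

For the Gamma product of Section 2.4, $S$ is diagonal with entries $-2$. Hence
$$\|S^\perp\|_F^2\ge\|S\|_F^2-3\|S(e,\cdot,\cdot)\|_F^2=4d-12 . \qquad∎$$
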